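# THE COMPLEXITY OF CUTTING PLANE METHODS WITH MINIMUM TYPE SUBGRADIENTS FOR SEMIALGEBRAIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimization over a box in $\mathbb R^n$ with an oracle returning subgradients that are minima of $k$ affine functions, $2\le k\le n+1$. The coefficients of the subgradient are assumed to be bounded and to depend semialgebraically on the query point. For fixed $n$, $k$ and every sufficiently large bound on the semialgebraic complexity, the worst-case number of oracle calls needed for accuracy $\epsilon$ is $\epsilon^{-\lambda+o(1)}$, where
$$\lambda=\tfrac12\big(n-\lfloor n/k\rfloor+k-1\big).$$
The lower bound holds for randomized methods. The upper bound is attained by a deterministic method whose cuts certify its answer, and it rests on a Helly-type theorem for min-type functions. In the same setting, the generalized cutting plane method needs $O(\epsilon^{-(n+k-1)/2})$ iterations. This is sharp if its subproblems are solved only to within a fixed fraction of $\epsilon$.

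2020 *Mathematics Subject Classification.* 90C26, 90C60, 52A35, 14P10.

*Key words and phrases.* Cutting plane method, minimum type subgradient, abstract convexity, oracle complexity, semialgebraic set.

## 1. Introduction

A cutting plane method collects minorants of the objective function until their maximum proves that some known point is nearly optimal. For convex functions the minorants are affine [11], and by Helly's theorem $n+1$ of them suffice for such a proof. Abstract convexity extends the method to other minorants [15, 19], the cutting angle method [1] being the best known example.

Doagooei and Tammer [4] studied the method with minima of at most $n+1$ affine functions. They proposed to solve its subproblem inexactly after smoothing, and they analysed termination under the assumption of bounded slopes. No rate is given there. The usual packing argument (see [12, Proposition 1] for the convex case) gives $O(\epsilon^{-n})$ iterations, which is the cost of a grid search. So one would like to know what min-type subgradients actually gain, and how the gain depends on the number $k$ of their affine pieces.

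In this paper, we answer this question for oracles with bounded coefficients that depend semialgebraically on the query point. Such oracles exist for all polynomial min–max–min problems with compact semialgebraic index sets and convex inner functions (Example 5.4). Problems of min–max–min type are studied in [18, 20]. With $n$, $k$ and the complexity of the oracle fixed, and with a box as feasible set, we prove the following.

- The generalized cutting plane method needs $O(\epsilon^{-(n+k-1)/2})$ iterations. This is sharp for its inexact version (Theorem 3.1 and Proposition 3.2).
- Every bounded semialgebraic family of $k$-piece cuts contains $\epsilon^{-\lambda-o(1)}$ members that prove its optimal lower bound to within $\epsilon$ (Theorem 4.7).
- Finding and certifying an $\epsilon$-solution takes at most $\epsilon^{-\lambda-o(1)}$ oracle calls. Once the complexity bound is large enough, every method needs a constant multiple of $\epsilon^{-\lambda}$ calls (Theorems 5.2 and 5.3).

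Thus the optimal exponent is about $n/4$ for two pieces, $n-1$ for $n$ pieces, and $n$ for $n+1$ pieces. To our knowledge, these are the first matching bounds in terms of $k$ for this class. We count oracle calls only, and we do not estimate the constants. Calm functions with unbounded subgradients are not covered. Neither are arbitrary oracles, which lead already for $n=k=2$ to point–line configurations of the kind studied in [2, 17].

Several ideas come from elsewhere. The number $n-\lfloor n/k\rfloor$ occurs in the theory of $q$-convex functions with corners [3], and Lemma 4.1 is a real analogue of the vanishing theorems there. Theorem 4.2 is modelled on the topological central point and overlap theorems [8, 10]. The mesh $\sqrt\epsilon$ is classical in convex approximation [6]. Algorithm 2 adapts the use of certificates in the halving method of learning theory [9].

The paper is arranged as follows. Section 2 fixes the oracle model and recalls the semialgebraic tools. Section 3 treats the generalized cutting plane method. In Section 4 we prove the Helly-type theorem. Section 5 contains the optimal method, the lower bound and an example.

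## 2. Preliminaries

Throughout, $C:=[0,1]^n$, $2\le k\le n+1$, $0<\epsilon\le1/4$, and
$$e:=\lfloor n/k\rfloor,\qquad d:=n-e,\qquad \lambda:=(d+k-1)/2 .$$
Division of $n$ by $k$ with remainder shows that
$$\max\{k-1,\;e(k-1)\}\le d\le (e+1)(k-1). \tag{2.1}$$
We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Distances refer to the maximum norm. Cubes are closed and parallel to the axes.

Let $\mathcal M:=[-1,1]^{k(n+1)}$. We regard $h\in\mathcal M$ as the list of coefficients of the function
$$h(x)=\min_{1\le a\le k}\big(\langle l_a,x\rangle+\alpha_a\big),$$
which we call a *cut*. For $x,y\in C$ and $h,h'\in\mathcal M$,
$$|h(x)-h(y)|\le n\|x-y\|,\qquad |h(x)-h'(x)|\le(n+1)\|h-h'\|. \tag{2.2}$$

An *oracle* for $f:C\to\mathbb R$ is a map $x\mapsto h_x$ from $C$ to $\mathcal M$ such that $h_x\le f$ on $C$ and $h_x(x)=f(x)$. Thus $h_x$ is a minimum type subgradient of $f$ at $x$. Any other bound on the coefficients reduces to this one by scaling. By (2.2), $f$ is Lipschitz. A method knows $f$ only through oracle calls at points of $C$.

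A point $x\in C$ is an *$\epsilon$-solution* if $f(x)\le\min_Cf+\epsilon$. It is *certified* if $x$ has been queried and $f(x)\le\min_CF+\epsilon$, where $F$ is the maximum of the cuts received.

A subset of $\mathbb R^m$ has *complexity* at most $s$ if $m\le s$ and it is a Boolean combination of at most $s$ polynomial inequalities of degree at most $s$. The coefficients are arbitrary real numbers. The complexity of a map is that of its graph.

We call a set or map *tame* if its complexity is bounded in terms of $n$, the complexities of the data, and the parameter $\kappa$ where it occurs. The constants in $O(\cdot)$ depend on the same quantities. They never depend on polynomial coefficients, and in particular not on $\epsilon$.

We use the following standard facts [5].

- A first-order formula of bounded length in tame sets defines a tame set.
- Choices can be made by tame maps, and tame sets have cylindrical decompositions into $O(1)$ tame cells.
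- Tame maps do not raise dimension.
- The boundary of a tame subset of $\mathbb R^m$, and the set of discontinuities of a tame map on such a subset, have dimension less than $m$.

**Theorem 2.1** ([21, 22]). *Let $E\subset[0,1]^m$ be tame and $0<r\le1$. If $\dim E<m$, then the $r$-neighborhood of $E$ has volume $O(r)$.*

The same conclusion holds if $E$ contains no cube of side $r$, because then $E$ lies within distance $r$ of its boundary. In particular, a tame subset of $[0,1]^m$ of volume at least $1/2$ contains a cube whose side is bounded below.

**Theorem 2.2** (Yomdin–Gromov; [7, 16]). *A tame set $E\subset[-1,1]^m$ of dimension at most $q$ is the union of the images of $O(1)$ maps $(0,1)^q\to E$ of class $C^2$ whose first and second partial derivatives are bounded by $1$.*

**Theorem 2.3** ([13, 14]). *The subsets of $\mathbb R^m$ of complexity at most $s$ cut at most $p^{O(1)}$ different subsets out of any set of $p\ge2$ points. Moreover, every finite nonempty collection of such sets has a list of $O(1)$ members with the following property: for every point, the proportions of sets containing it in the list and in the collection differ by at most $1/10$.*

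The second assertion is the $\epsilon$-approximation theorem of Vapnik and Chervonenkis, applied to the dual set system.

Our lower bounds use the function
$$\gamma(v):=\max\{v_1,\dots,v_{k-1},-v_1-\dots-v_{k-1}\}\ \ge\ \frac{\|v\|}{k-1}\qquad(v\in\mathbb R^{k-1}) \tag{2.3}$$
and the following way of hiding a minimum.

**Lemma 2.4.** *Let $\mathcal F\subset\frac12\mathcal M$ be compact and tame, and let $x\mapsto h_x\in\mathcal F$ be a tame oracle for $f=\max_{h\in\mathcal F}h$. Let $\theta\in C$ and $f(\theta)=0$. Then there is a function $f_\theta$ with $f_\theta(\theta)=-2\epsilon$, together with a tame oracle for it that returns $h_x$ whenever $h_x(\theta)\le-2\epsilon$.*

*Proof.* Put $\tilde h:=h-\max\{h(\theta)+2\epsilon,0\}$, which belongs to $\mathcal M$, and $f_\theta:=\max_{h\in\mathcal F}\tilde h$. Then $f_\theta\le f$ and $f_\theta(\theta)=-2\epsilon$. If $h_x(\theta)\le-2\epsilon$, then $\tilde h_x=h_x$, so $h_x\le f_\theta$ with equality at $x$. At all other points, make a tame choice of a maximizing $\tilde h$. □

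## 3. Generalized cutting plane method

We allow an error $\tau\ge0$ in the subproblem.

**Algorithm 1.** Generalized cutting plane method with tolerance $\tau$

**Step 0.** Choose $x_0\in C$ and set $t:=0$.

**Step 1.** Call the oracle at $x_t$ and set $F_t:=\max_{i\le t}h_{x_i}$.

**Step 2.** Find $x_{t+1}\in C$ with $F_t(x_{t+1})\le\min_CF_t+\tau$.

**Step 3.** Increase $t$ by one and return to Step 1.

**Theorem 3.1.** *For a tame oracle, Algorithm 1 produces a certified $(\epsilon+\tau)$-solution within $O(\epsilon^{-(n+k-1)/2})$ iterations.*

*Proof.* Let $0<r<1$. The graph of the oracle has dimension $n$. By Theorem 2.2, it can be split into $O(r^{-n})$ parts of diameter at most $r$.

Fix one part, and let $l_1,\dots,l_k$ be the slopes of one of its cuts. On this part, the vector $(\langle l_a-l_1,x\rangle)_{2\le a\le k}$ stays in a cube of side $O(r)$. Subdivide that cube into cubes of side at most $r^2$. Altogether, this divides $C$ into $O(r^{-(n+k-1)})$ classes.

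Let $x,y$ be in the same class. Every piece of $h_x$ is at least $f(x)$ at $x$. Its slope is within $r$ of the corresponding $l_a$, and $\|y-x\|\le r$. Hence
$$h_x(y)\ge f(x)+\langle l_1,y-x\rangle-O(r^2).$$
By symmetry, $f(x)\ge h_y(x)\ge f(y)-\langle l_1,y-x\rangle-O(r^2)$. Therefore $h_x(y)\ge f(y)-O(r^2)$.

Take $r$ to be a small multiple of $\sqrt\epsilon$, so that this error is at most $\epsilon$. Within $O(\epsilon^{-(n+k-1)/2})$ iterations, some $x_t$ falls in the class of an earlier iterate. Then
$$f(x_t)\le F_{t-1}(x_t)+\epsilon\le\min_CF_{t-1}+\tau+\epsilon. \qquad\square$$

**Proposition 3.2.** *Fix $0<\beta\le1$. There is $c_\beta>0$ such that, for all small $\epsilon$, there are a tame oracle and a run of Algorithm 1 with $\tau=\beta\epsilon$ in which none of the first $c_\beta\,\epsilon^{-(n+k-1)/2}$ iterates is an $\epsilon$-solution.*

*Proof.* Write $x=(u,w)\in\mathbb R^{n-k+1}\times\mathbb R^{k-1}$, and let $g(x):=w+(|u|^2,0,\dots,0)$. For $x'=(u',w')\in C$ put
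$$h_{x'}(x):=-c\,\gamma\big(g(x)-g(x')-(|u-u'|^2,0,\dots,0)\big).$$
The argument of $\gamma$ is affine in $x$, so $h_{x'}\in\frac12\mathcal M$ for a small constant $c>0$. These cuts are nonpositive, and $h_{x'}(x')=0$.

Let $b(x):=3\epsilon(\xi-1)$, where $\xi$ is the first coordinate of $x$. The cuts $h_{x'}$ and $b$ form a compact tame family with maximum $0$ on $C$. Its oracle returns $b$ at $x_0:=(1,\dots,1)$ and $h_x$ at every other $x$.

Let $A:=3(k-1)/c$. List as $x_1,\dots,x_T$ the points of $[0,\beta/3]^n$ with
$$u\in\sqrt{A\epsilon}\,\mathbb Z^{n-k+1},\qquad g(x)\in A\epsilon\,\mathbb Z^{k-1},$$
in nonincreasing order of the first component of $g$. Their number $T$ is of order $\epsilon^{-(n+k-1)/2}$. For $1\le i<t$, the argument of $\gamma$ in $h_{x_i}(x_t)$ has norm at least $A\epsilon$. Thus $h_{x_i}(x_t)\le-3\epsilon$ by (2.3).

Apply Lemma 2.4 with $\theta=x_T$. The answers at $x_0,\dots,x_{T-1}$ are unchanged, so $f_\theta=0$ at these points, while $f_\theta(\theta)=-2\epsilon$. Finally, $F_{t-1}\ge b\ge-3\epsilon$ on $C$, and $F_{t-1}(x_t)=b(x_t)\le-3\epsilon+\beta\epsilon$. So $x_t$ is admissible in Step 2. □

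**Remark 3.3.** In [4, Algorithm 3], a smooth function between $F_t$ and $F_t+\epsilon_t$ is minimized to within $\epsilon_t$, where $\epsilon_t$ is nonincreasing. Its iterates are admissible in Algorithm 1 with $\tau=2\epsilon_0$, so Theorem 3.1 applies to them. Conversely, a run of Algorithm 1 with tolerance $\tau$ is admissible there for $\epsilon_t=2\tau$ and large smoothing parameters.

## 4. A Helly-type theorem for minimum type functions

In this section, we bound the number of cuts needed to prove a lower bound. Until Theorem 4.7 we assume $k\le n$, so that $e\ge1$ and $d\ge1$. A *$k$-polyhedron* is an intersection of at most $k$ sets, each given by one weak affine inequality. Homology has rational coefficients.

**Lemma 4.1.** *Let each of $K_1,\dots,K_m\subset\mathbb R^n$ be a union of at most $k$ polytopes. Then $H_q(K_1\cap\dots\cap K_m)=0$ for all $q\ge d$.*

*Proof.* We first prove a general statement about subcomplexes $K_i$ of a finite complex. If $H_{q+|T|-1}(\bigcup_{i\in T}K_i)=0$ for every nonempty $T\subset\{1,\dots,m\}$, then $H_q(\bigcap_iK_i)=0$.

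The case $m=1$ is trivial. For $m>1$, put $K':=\bigcap_{i<m}K_i$ and consider the exact sequence
$$H_{q+1}(K'\cup K_m)\to H_q(K'\cap K_m)\to H_q(K')\oplus H_q(K_m).$$
The right term vanishes by induction. So does the left term, since $K'\cup K_m=\bigcap_{i<m}(K_i\cup K_m)$ and these $m-1$ sets satisfy the hypothesis with $q+1$ in place of $q$.

Now let $|T|=t$. The union $\bigcup_{i\in T}K_i$ consists of at most $tk$ polytopes. By the nerve theorem, its homology vanishes in degrees at least $tk-1$. It also vanishes in degrees at least $n$. If $t\le e$, then $q+t-1\ge tk-1$ by (2.1). If $t>e$, then $q+t-1\ge d+e=n$. So the hypothesis holds. □

Let $\Delta$ be the simplex with vertex set $\{1,\dots,N\}$, and let $\Delta^{(d)}$ be its $d$-skeleton. We identify faces with their vertex sets when convenient.

**Theorem 4.2.** *Let $\phi:\Delta^{(d)}\to C$ be continuous, and let $\mathcal P$ be a family of $k$-polyhedra covering $C$. Then some $P\in\mathcal P$ has the following property. For every set $B$ of fewer than $N/(n+1)$ vertices, there is a face $\sigma$ of $\Delta^{(d)}$, disjoint from $B$, with $\phi(\sigma)\cap P\ne\emptyset$.*

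*Proof.* Suppose that every $P\in\mathcal P$ has a set $B_P$ for which the property fails. Then $P$ misses the compact set $\bigcup\{\phi(\sigma):\sigma\cap B_P=\emptyset\}$. Relax the inequalities of $P$ slightly and make them strict, so that the resulting open set still misses this compact set.

Finitely many of these open sets, say $O_1,\dots,O_m$, cover $C$. Let $B_1,\dots,B_m$ be the corresponding vertex sets. Each $K_i:=C\setminus O_i$ is a union of at most $k$ polytopes.

Choose a triangulation $T$ of $C$ in which all $K_i$ are subcomplexes. Choose it so fine that the closed star of every vertex $v$ lies in some $O_{i(v)}$. Let $T'$ be its barycentric subdivision. For every face $\sigma$ of $\Delta$, put
$$Z(\sigma):=C\cap\bigcap\{K_i: B_i\cap\sigma=\emptyset\}.$$
These subcomplexes increase with $\sigma$, and $\phi(\sigma)\subset Z(\sigma)$ when $\dim\sigma\le d$.

Simplicial approximation of $\phi$ gives an augmentation preserving chain map $\Psi$ from $\Delta^{(d)}$ to $T'$ such that $\Psi(\sigma)$ is a chain of $Z(\sigma)$. We extend $\Psi$ to all of $\Delta$, with the same property, by induction on dimension. If $\dim\sigma>d$, then $\Psi(\partial\sigma)$ is a cycle of $Z(\sigma)$ of degree at least $d$. It bounds in $Z(\sigma)$ by Lemma 4.1, and we let $\Psi(\sigma)$ be a chain that it bounds.

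A simplex $\xi$ of $T$ has at most $n+1$ vertices. Hence we can choose a vertex $a(\xi)$ of $\Delta$ outside $\bigcup_{v\in\xi}B_{i(v)}$. This defines a simplicial map $a:T'\to\Delta$.

Consider a simplex $\zeta$ of $T'$, given by a flag $\xi_0\subset\dots\subset\xi_q$, and let $v$ be a vertex of $\xi_0$. Then $\zeta\subset O_{i(v)}$, and $a(\zeta)$ is disjoint from $B_{i(v)}$. So $\Psi a_\#(\zeta)$ is a chain of $K_{i(v)}$, and $\zeta$ does not occur in it.

Thus the chain map $\Psi a_\#$ has trace zero in every degree. But it preserves the augmentation and $C$ is contractible, so its Lefschetz number is $1$. This contradicts the Hopf trace formula. □

For a set $I$ of coordinates, let $\pi_I$ be the projection onto them. In the next lemma it is essential that $\psi$ may be very far from affine.

**Lemma 4.3.** *For every $s$ there is $c>0$ with the following property. Let $\psi:[0,1]^n\to C$ be continuous. Let $\mathcal P$ be a family of $k$-polyhedra covering $C$ such that all $\psi^{-1}(P)$ have complexity at most $s$. Then, for some $P\in\mathcal P$ and some $I$ with $|I|=e$, the set $\pi_I\psi^{-1}(P)$ contains a cube of side $c$.*

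*Proof.* Let $s'$ bound the complexities of these projections, and let $\Gamma:=\{1/G,2/G,\dots,1\}$ for an integer $G\ge2$. Call a subset of $\Gamma^e$ *sparse* if it is the trace of a set in $[0,1]^e$ that has complexity at most $s'$ and contains no cube of side $1/G$.

By Theorem 2.1, a sparse set has $O(G^{e-1})$ points. By Theorem 2.3, there are at most $G^b$ sparse sets, for an integer $b$ independent of $G$. Put $N:=(n+1)\binom ne eb+1$.

Choose $v_1,\dots,v_N\in\Gamma^n$ independently and uniformly. For $I=\{i_1<\dots<i_e\}$ and $\mathbf a\in\{1,\dots,N\}^e$, let
$$v(I,\mathbf a):=(v_{a_1,i_1},\dots,v_{a_e,i_e}).$$
This point is uniformly distributed on $\Gamma^e$. Call tuples *disjoint* if they have no entry in common. Pairwise disjoint tuples give independent points.

The probability that, for some $I$, some sparse set contains $v(I,\mathbf a)$ for $b+1$ pairwise disjoint tuples is therefore at most
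$$\tbinom ne\,G^b\,N^{e(b+1)}\,O(1/G)^{b+1}.$$
This is less than $1$ for large $G$. Fix such a $G$ and points $v_a$ for which the event does not occur. Let $c:=1/G$.

Suppose that the conclusion fails. For each $P$ and $I$, take a maximal family of pairwise disjoint tuples with $v(I,\mathbf a)\in\pi_I\psi^{-1}(P)$. It has at most $b$ members. Let $B_P$ consist of all entries of these tuples, over all $I$. Then $|B_P|<N/(n+1)$.

For a face $\sigma$ of $\Delta$, take the smallest box containing $\{v_a:a\in\sigma\}$, and subdivide it by the coordinate hyperplanes through these points. Let $X(\sigma)$ be the $d$-skeleton of this subdivision. The sets $X(\sigma)$ increase with $\sigma$ and are $(d-1)$-connected. Hence, by induction on skeleta, there is a continuous map $\phi$ on $\Delta^{(d)}$ with $\phi(\sigma)\subset X(\sigma)$.

Every $u\in X(\sigma)$ satisfies $\pi_I(u)=v(I,\mathbf a)$ for some $I$ with $|I|=e$ and some tuple $\mathbf a$ with entries in $\sigma$. If $\sigma\cap B_P=\emptyset$, maximality gives $X(\sigma)\cap\psi^{-1}(P)=\emptyset$. This contradicts Theorem 4.2 for the map $\psi\circ\phi$. □

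We now pass from one large intersection to a covering of almost all points. Let $\mathcal F\subset\mathcal M$ be tame, and let $\nu$ be a number such that the $k$-polyhedra $P_h:=\{x:h(x)\ge\nu\}$, $h\in\mathcal F$, cover $C$. A subfamily $\mathcal G\subset\mathcal F$ *covers* $x$ if $x\in P_h$ for some $h\in\mathcal G$.

**Lemma 4.4.** *Let $\psi:(0,1)^n\to C$ be continuous and tame, and let $0<\eta<1/2$. There are a tame set $E\subset(0,1)^n$ of volume $O(\eta)$ and $O(\eta^{-e})$ tame subfamilies of $\mathcal F$ of dimension at most $d$ which together cover $\psi((0,1)^n\setminus E)$.*

*Proof.* Put $S_h:=\psi^{-1}(P_h)$. Let $c\le1$ be the constant of Lemma 4.3 for the intersections of the $S_h$ with cubes, rescaled to $[0,1]^n$. Let $\rho:=c\eta/2$.

Given $I$ with $|I|=e$, write points as $(u,w)\in\mathbb R^e\times\mathbb R^d$, where $u$ consists of the coordinates in $I$. Let $G_I$ be the tame set of those $(u_0,w_0)\in(0,1)^n$ for which some $h\in\mathcal F$ satisfies the following condition:

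$(*)$ for every $u$ with $\|u-u_0\|\le\rho$ there is $w$ with $\|w-w_0\|\le\eta$ and $(u,w)\in S_h$.

By Lemma 4.3, every cube of side $\eta$ in $(0,1)^n$ meets some $G_I$. So $(0,1)^n\setminus\bigcup_IG_I$ has volume $O(\eta)$.

Fix $I$. Make tame choices $h=h(u_0,w_0)$ and $w=\omega(u_0,w_0,u)$ in $(*)$. For each $u_0$, the family
$$\mathcal G_I(u_0):=\{h(u_0,w_0):(u_0,w_0)\in G_I\}$$
is tame and has dimension at most $d$.

Fix $z$ with $\|z\|\le\rho$. We claim that $\mathcal G_I(u+z)$ covers $\psi(u,w)$ for all $(u,w)\in G_I$ outside a set of volume $O(\eta)$.

First discard the points within distance $\eta$ of the boundary of $G_I$. Next, for each $u$, discard those $w$ within distance $\eta$ of a discontinuity of the tame map $w_0\mapsto\omega(u+z,w_0,u)$. By Theorem 2.1 and Fubini's theorem, the discarded volume is $O(\eta)$. For a remaining point $(u,w)$, the map
$$w_0\mapsto w+w_0-\omega(u+z,w_0,u)$$
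is defined and continuous on the cube $\|w_0-w\|\le\eta$, and it maps this cube into itself. By Brouwer's theorem it has a fixed point $w_0$. Then $\omega(u+z,w_0,u)=w$, so $(u,w)\in S_{h(u+z,w_0)}$. This proves the claim.

Let $U_I(u,w)$ be the tame set of those $u_0$ with $\|u_0-u\|\le\rho$ for which $\mathcal G_I(u_0)$ covers $\psi(u,w)$. Average the claim over $z$ and apply Markov's inequality. For all $(u,w)\in G_I$ outside a set of volume $O(\eta)$, the set $U_I(u,w)$ fills at least half of the cube $\|u_0-u\|\le\rho$. By Theorem 2.1, it then contains a cube of side $c'\eta$, where $c'>0$ is a constant.

Let $E$ be the set of points at which no $U_I$ contains a cube of side $c'\eta$. It is tame and has volume $O(\eta)$. The families $\mathcal G_I(u_0)$, for all $I$ and all $u_0\in c'\eta\,\mathbb Z^e\cap(0,1)^e$, cover the images of all other points. □

To iterate Lemma 4.4, we need charts that do not distort relative volumes.

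**Lemma 4.5.** *Let $Y\subset[0,1]^m$ be tame, $0<\delta<1/2$ and $L:=\log(1/\delta)$. There are $O(L^m)$ continuous injective tame maps $\psi:(0,1)^m\to Y$ with disjoint images. These images cover $Y$ up to volume $O(\delta L^m)$, and*
$$\operatorname{vol}\psi(E)\le2^m\operatorname{vol}(E)\operatorname{vol}(\operatorname{im}\psi)$$
*for every semialgebraic $E\subset(0,1)^m$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Up to a null set, $Y$ is a disjoint union of $O(1)$ bands
$$\{(x',x_m):x'\in B,\ \alpha(x')<x_m<\beta(x')\},$$
with $B$ tame and $\alpha,\beta$ continuous and tame. Discard the part where $\beta-\alpha<\delta$. Split the rest of $B$ into $O(L)$ tame sets, on each of which $r\le\beta-\alpha<2r$ for some $r$.

Apply the induction hypothesis to each of these sets. For every resulting chart $\psi'$, put
$$\psi(u',u_m):=\big(x',\,(1-u_m)\alpha(x')+u_m\beta(x')\big),\qquad x'=\psi'(u').$$
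By Fubini's theorem,
$$\operatorname{vol}\psi(E)\le2r\cdot2^{m-1}\operatorname{vol}(E)\operatorname{vol}(\operatorname{im}\psi'),$$
while $\operatorname{vol}(\operatorname{im}\psi)\ge r\operatorname{vol}(\operatorname{im}\psi')$. The bounds on the number of charts and on the lost volume follow by summation. □

**Lemma 4.6.** *A nonempty tame family $\mathcal G\subset\mathcal M$ of dimension at most $d$ has $O(\epsilon^{-\lambda})$ members whose maximum is at least $\sup_{h\in\mathcal G}h-\epsilon$ on $C$.*

*Proof.* By Theorem 2.2, it suffices to treat a family $\{h_u:u\in(0,1)^d\}$ whose coefficients have bounded first and second derivatives in $u$.

For small $r>0$, divide $[r^2,1-r^2]^d$ into $O(r^{-d})$ equal cubes of side at most $r$. On every $(k-1)$-dimensional face of these cubes, choose an $r^2$-net with $O(r^{-(k-1)})$ points. This gives $O(r^{-2\lambda})$ points in all.

Let $x\in C$ and $u\in(0,1)^d$. Moving $u$ into one of the small cubes $Q$ changes $h_u(x)$ by $O(r^2)$. On $Q$, each of the $k$ pieces of $h_u(x)$ differs by $O(r^2)$ from an affine function of $u$.

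Maximizing the minimum of these $k$ affine functions over $Q$ is a linear program in $d+1$ variables. At an optimal vertex, $d+1$ independent constraints are active, and at least $d+1-k$ of them are constraints of $Q$. So the maximum is attained on a face of dimension $k-1$.

The nearest point $u'$ of the net on that face satisfies $h_{u'}(x)\ge h_u(x)-O(r^2)$. Take $r$ to be a small multiple of $\sqrt\epsilon$. □

We can now prove the main result of this section.

**Theorem 4.7.** *Let $2\le k\le n+1$ and $\kappa>0$. Let $\mathcal F\subset\mathcal M$ have complexity at most $s$, and suppose that $\sup_{h\in\mathcal F}h\ge v$ on $C$. Then $\mathcal F$ has at most $A\epsilon^{-\lambda-\kappa}$ members whose maximum is at least $v-\epsilon$ on $C$. The constant $A$ depends only on $n$, $s$ and $\kappa$.*

*Proof.* If $k=n+1$, then $\lambda=n$. In this case take a nearly maximizing cut at each point of a grid of mesh $\epsilon/(2n)$, and use (2.2).

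Let $k\le n$. We may assume that $\epsilon$ is small. Put $\nu:=v-\epsilon$, so that the $P_h$ cover $C$. Fix an integer $R>e/\kappa$, and let $\eta:=\epsilon^{1/R}$, $\delta:=\epsilon^{n+1}$ and $L:=\log(1/\delta)$.

We keep a list of disjoint tame sets that remain to be covered. At first the list consists of $C$. In one round, we apply Lemma 4.5 to every set on the list and discard what its charts miss. We then apply Lemma 4.4 to every chart $\psi$ and keep the subfamilies that it provides. The sets $\psi(E)$ form the new list.

A round multiplies the length of the list by $O(L^n)$ and its total volume by $O(\eta)$. We perform $R(n+1)$ rounds. Since this number does not depend on $\epsilon$, all sets remain tame.

At the end, the list has total volume $O(\epsilon^{n+1})$, and the discarded sets have total volume $\epsilon^{n+1}L^{O(1)}$. We have kept $\eta^{-e}L^{O(1)}=O(\epsilon^{-\kappa})$ tame subfamilies of dimension at most $d$. For small $\epsilon$, the points that they do not cover have volume less than $\epsilon^n$.

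Hence every point of $C$ is within distance $\epsilon$ of a covered point. By (2.2), the supremum of all cuts in these subfamilies is at least $v-(n+1)\epsilon$ on $C$. Applying Lemma 4.6 to each subfamily gives $O(\epsilon^{-\lambda-\kappa})$ cuts whose maximum is at least $v-(n+2)\epsilon$. Finally, replace $\epsilon$ by $\epsilon/(n+2)$. □

## 5. An optimal cutting plane method and complexity analysis

Theorem 4.7 shows that a short certificate exists. We now show that a method can find one without knowing the oracle.

Let $1/\epsilon$ be an integer, and put $\delta:=\epsilon^{n+2}$ and $\Gamma:=C\cap\delta\mathbb Z^n$. For $h\in\mathcal M$, let $[h]\in\mathcal M$ be obtained by rounding every coefficient down to a multiple of $\epsilon$. Then
$$[h]\le h\le[h]+(n+1)\epsilon\quad\text{on }C. \tag{5.1}$$

An *$s$-table* is a map $x\mapsto[\omega(x)]$ on $\Gamma$, where $\omega:C\to\mathcal M$ has complexity at most $s$. It is determined by the trace of the tame set
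$$\{(x,h):0\le\omega(x)-h<\epsilon\text{ coordinatewise}\} \tag{5.2}$$
on the finite set $\Gamma\times[\mathcal M]$. By Theorem 2.3, the number of $s$-tables is $\epsilon^{-O(1)}$.

**Algorithm 2.** Cutting plane method with majority models

**Step 0.** Set $s:=1$.

**Step 1.** Let $\mathcal T$ be the set of $s$-tables that agree with all rounded answers received so far. If $\mathcal T$ is empty, increase $s$ by one and repeat this step.

**Step 2.** If there is $x\in\Gamma$ at which no value is taken by at least two thirds of the tables in $\mathcal T$, call the oracle at $x$ and return to Step 1.

**Step 3.** Otherwise, let $\mu_x$ be the majority value at $x\in\Gamma$. Let $v:=\min_{x\in\Gamma}\mu_x(x)$, attained at $x^*$. Choose a smallest set $S\subset\Gamma$ such that
$$\max_{x\in S}\mu_x\ge v-3(n+1)\epsilon\quad\text{on }C.$$

**Step 4.** Call the oracle at all points of $S\cup\{x^*\}$. If $[h_x]=\mu_x$ at all of them, stop with $x^*$. Otherwise return to Step 1.

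By (2.2), the choice $S=\Gamma$ satisfies the inequality in Step 3. So that step is well defined.

**Lemma 5.1.** *For fixed $s$ and $\kappa>0$, the set $S$ in Step 3 has $O(\epsilon^{-\lambda-\kappa})$ elements.*

*Proof.* We may assume that $\epsilon$ is small. Apply the second part of Theorem 2.3 to the sets (5.2), taking one for each table in $\mathcal T$. We obtain maps $\omega_1,\dots,\omega_m$ of complexity at most $s$, with $m=O(1)$. At every $x\in\Gamma$, more than half of them satisfy $[\omega_i(x)]=\mu_x$.

Let $\mathcal F$ be the tame set of all $h\in\mathcal M$ with the following property. There is a cube $Q\subset C$ of side $\delta$ such that, for more than half of the indices $i$, we have $\|\omega_i-h\|\le\epsilon$ throughout $Q$.

Such a cube contains a point $x\in\Gamma$, and two majorities have a common index. Hence
$$\text{every }h\in\mathcal F\text{ satisfies }\|h-\mu_x\|\le2\epsilon\text{ for some }x\in\Gamma. \tag{5.3}$$

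Call a cube of the grid $\Gamma$ *bad* if some $[\omega_i]$ is not constant on it. A bad cube meets the boundary of one of $O(1/\epsilon)$ tame superlevel sets of the coordinates of the $\omega_i$. By Theorem 2.1, the bad cubes have total volume $O(\delta/\epsilon)=O(\epsilon^{n+1})$.

So, for every $y\in C$, there is a grid cube within distance $\epsilon$ of $y$ that is not bad, and we may choose it with all its vertices within that distance. A vertex $x$ of this cube satisfies $\mu_x\in\mathcal F$ and
$$\mu_x(y)\ge\mu_x(x)-n\epsilon\ge v-n\epsilon.$$

Thus $\sup_{h\in\mathcal F}h\ge v-n\epsilon$ on $C$. Theorem 4.7 gives $O(\epsilon^{-\lambda-\kappa})$ members of $\mathcal F$ whose maximum is at least $v-(n+1)\epsilon$. By (5.3) and (2.2), the corresponding points of $\Gamma$ form an admissible set in Step 3. □

**Theorem 5.2.** *Suppose that the oracle has complexity at most $s$. Then Algorithm 2 stops with a certified $4(n+1)\epsilon$-solution. For every $\kappa>0$ it makes at most $A\epsilon^{-\lambda-\kappa}$ calls, where $A$ depends only on $n$, $s$ and $\kappa$.*

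*Proof.* Suppose that the algorithm stops. By (5.1), the maximum of the cuts received is at least $v-3(n+1)\epsilon$ on $C$, and $f(x^*)\le v+(n+1)\epsilon$. This proves the first assertion, provided that termination occurs.

The table of the true oracle is never excluded, so the counter in Step 1 never exceeds $s$. Each return to Step 1 removes at least one third of $\mathcal T$. Hence there are $O(\log(1/\epsilon))$ returns for each value of the counter. By Lemma 5.1, applied with $\kappa/2$, each of them costs $O(\epsilon^{-\lambda-\kappa/2})$ calls. □

The exponent $\lambda$ cannot be lowered, even if no certificate is required.

**Theorem 5.3.** *There are $s_0$ and $c>0$, depending only on $n$, with the following property for all small $\epsilon$. Suppose that a possibly randomized method makes at most $T$ calls and, for every oracle of complexity at most $s_0$, returns an $\epsilon$-solution with probability at least $1/2$. Then $T\ge c\,\epsilon^{-\lambda}$.*

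*Proof.* Write $x=(u,w)\in\mathbb R^d\times\mathbb R^e$. By (2.1), we can cover $\{1,\dots,d\}$ by sets $J_0,\dots,J_e$, each with exactly $k-1$ elements. Let $m_l\ge1$ be the number of these sets that contain $l$. Define
$$q_i(u):=|u|^2-(e+1)\sum_{l\in J_i}\frac{u_l^2}{m_l}\qquad(0\le i\le e),$$
$$f_i(x):=q_i(u)-\big(w_i-\tfrac12\big)\quad(1\le i\le e),\qquad f_0(x):=q_0(u)+\sum_{i=1}^e\big(w_i-\tfrac12\big).$$
Since $\sum_iq_i=0$, we have $\sum_if_i=0$. So $f:=\max_if_i$ is nonnegative. All $f_i$ vanish at
$$\theta(u):=\big(u,\ \tfrac12+q_1(u),\dots,\tfrac12+q_e(u)\big),$$
and this point belongs to $C$ for all $u$ in a fixed small cube $U=[0,c_0]^d$.

For $x'=(u',w')\in C$ and $0\le i\le e$, put
$$h_{i,x'}(x):=f_i(x')+\langle\nabla f_i(x'),x-x'\rangle-M\gamma\big(\pi_{J_i}(u-u')\big).$$
This is a minimum of $k$ affine functions, and it equals $f_i$ at $x'$. If $M$ is a large enough constant, then (2.3) gives, for $x\in C$,
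$$f_i(x)-h_{i,x'}(x)=q_i(u-u')+M\gamma\big(\pi_{J_i}(u-u')\big)\ge|u-u'|^2+\|\pi_{J_i}(u-u')\|. \tag{5.4}$$

These cuts form a compact tame family $\mathcal F$ with maximum $f$. Returning $h_x:=h_{i,x}$, with the least $i$ such that $f_i(x)=f(x)$, is a tame oracle for $f$. We multiply all functions by a small constant, so that $\mathcal F\subset\frac12\mathcal M$.

By (5.4), the inequality $h_{i,x'}(\theta(u))>-2\epsilon$ confines $k-1$ coordinates of $u$ to intervals of length $O(\epsilon)$. It confines the other $d-k+1$ coordinates to intervals of length $O(\sqrt\epsilon)$. So, for $u$ uniform in $U$ and any fixed $h\in\mathcal F$,
$$\Pr\{h(\theta(u))>-2\epsilon\}=O(\epsilon^\lambda). \tag{5.5}$$

Fix the random choices of the method and run it against the oracle of $f$. Consider its at most $T$ query points and its output. By (5.5), with probability $1-O((T+1)\epsilon^\lambda)$, all these points satisfy $h_x(\theta)\le-2\epsilon$, where $\theta=\theta(u)$.

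In that event, the method behaves in the same way against the oracle of the function $f_\theta$ from Lemma 2.4. Its output $x$ satisfies $f_\theta(x)=f(x)\ge0$, whereas $f_\theta(\theta)=-2\epsilon$. So the output is not an $\epsilon$-solution.

The oracles of the $f_\theta$ have complexity bounded by some $s_0$ depending only on $n$. Averaging over the random choices of the method gives $1/2\le O((T+1)\epsilon^\lambda)$. □

For every fixed $s\ge s_0$, Theorems 5.2 and 5.3 show that the optimal number of calls is $\epsilon^{-\lambda+o(1)}$. We do not know whether the factor $\epsilon^{-o(1)}$ can be removed. We finish with a class of problems to which the results apply.

**Example 5.4.** Let $Y$ be a nonempty compact semialgebraic set of any dimension. Let $g_1,\dots,g_k$ be polynomials in $(x,y)$ that are convex in $x\in C$ for each $y\in Y$. Consider
$$f(x):=\max_{y\in Y}\ \min_{1\le a\le k}g_a(x,y).$$
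Choose a maximizer $y(x)$ semialgebraically, and let $h_x$ be the minimum of the tangent planes of the functions $g_a(\cdot,y(x))$ at $x$. After scaling, this is a semialgebraic oracle for $f$. Hence the exponents of Theorems 3.1 and 5.2 apply, and they do not depend on the dimension of $Y$.

For a geometric picture, take $n=3$ and $k=2$. Up to scaling, the function in the proof of Theorem 5.3 is
$$f(u_1,u_2,w)=\big|u_1^2-u_2^2-w+\tfrac12\big|.$$
Its minimizers form a saddle surface. Each cut used there is a wedge whose edge runs along one principal direction of the saddle. It proves the bound $-\epsilon$ only on a patch of the saddle of size $O(\epsilon)\times O(\sqrt\epsilon)$. So a constant multiple of $\epsilon^{-3/2}$ such cuts is necessary. In these dimensions a grid search uses order $\epsilon^{-3}$ calls. For every semialgebraic oracle, Algorithm 1 uses $O(\epsilon^{-2})$ calls and Algorithm 2 uses at most $\epsilon^{-3/2-o(1)}$.
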